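# A Short Proof of Tseng's Theorem on Separable Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved that a feasible convex program has no duality gap if its objective and constraint functions are separable, proper and lower semicontinuous, and the constraint functions are finite on the domain of the objective. We give a short proof that uses one separating hyperplane, elementary facts about convex functions of one variable, and one projection onto a subspace. The idea is to work with an asymptotically feasible sequence along which as few constraints as possible are active. The proof also shows that the domain assumption can be dropped when the Lagrangian is minimized over the common domain of the functions.

**Key words.** separable convex program, duality gap, asymptotically feasible sequence, active constraint.

## 1 Introduction

Let $f_0,f_1,\dots,f_m:\mathbb R^n\to(-\infty,\infty]$ be proper, convex and lower semicontinuous (lsc), and let $X=\bigcap_{i=0}^m\operatorname{dom}f_i$. We consider the convex program

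$$v_{\rm P}=\inf\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i=1,\dots,m, \tag{P}$$

and its Lagrangian dual

$$v_{\rm D}=\sup_{\mu\ge0}\ q(\mu),\qquad q(\mu)=\inf_{x\in X}\Big\{f_0(x)+\sum_{i=1}^m\mu_if_i(x)\Big\}. \tag{D}$$

Our standing assumption is that the feasible set

$$F=\{x\in X\mid f_i(x)\le0,\ i=1,\dots,m\}$$

is nonempty. Then $v_{\rm D}\le v_{\rm P}<\infty$. The first inequality can be strict, in which case there is a duality gap.

A gap is usually excluded by a Slater condition or a boundedness condition [11, Secs. 28 and 30]. For some classes of functions, feasibility is enough. Rockafellar showed this for faithfully convex functions [12], and for a separable objective with affine constraints [13, Sec. 11D]. Tseng [15, Thm. 1] extended the second result to nonlinear constraints. He proved that $v_{\rm P}=v_{\rm D}$ when both of the following hold:

**A1.** Each $f_i$, $i=0,1,\dots,m$, is separable: $f_i(x)=\sum_{j=1}^nf_{ij}(x_j)$, with $f_{ij}:\mathbb R\to(-\infty,\infty]$ proper, convex and lsc.

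**A2.** $\operatorname{dom}f_0\subseteq\operatorname{dom}f_i$ for $i=1,\dots,m$.

In [15] the infimum defining $q$ is taken over $\mathbb R^n$. Under A2 this gives the same $q$, since $X=\operatorname{dom}f_0$.

Later work on separable constraints has treated the existence of multipliers [9, 14] and data uncertainty [10]. Rockafellar's theorem for affine constraints has been extended through closedness conditions on sums of $\epsilon$-subdifferentials [2, 3, 4]. Other general criteria for a zero gap are given in [6, 7].

The closest work to ours remains Tseng's own proof, and we know of no shorter earlier proof of his full theorem. That proof occupies three sections. It applies Hoffman's error bound [8] to four families of linear systems, and it decomposes an unbounded sequence into a hierarchy of recession directions.

We give a proof that needs no error bound, no recession directions, no induction and no earlier duality theorem. We take an asymptotically feasible sequence with as few active constraints as possible. Shrinking it slightly toward a feasible point cannot make an active constraint inactive. By separability, this forces the active constraint functions to be affine on the box between that point and the limit of the sequence. A projection then makes these constraints hold exactly. Assumption A2 is never used, which answers the question in [15, Note 2] of whether it can be relaxed; see Note 3.

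In what follows, $\operatorname{dom}f$ is the set on which $f$ is finite, and $\operatorname{cl}$ denotes closure. Superscripts index sequences and subscripts index coordinates. Unless indicated otherwise, limits are taken as $k\to\infty$.

## 2 Main Result

For $u\in\mathbb R^m$, let

$$p(u)=\inf\{f_0(x)\mid f_i(x)\le u_i,\ i=1,\dots,m\},$$

so that $p(0)=v_{\rm P}$. The definition of $q$ gives $p(u)\ge q(\mu)-\mu^Tu$ for all $\mu\ge0$. Hence

$$\liminf_{u\to0}p(u)\ge v_{\rm D}. \tag{1}$$

Tseng's theorem is the case of the following statement in which A2 also holds.

**Theorem 1** *Let $f_0,f_1,\dots,f_m$ be separable, proper, convex and lsc, and let $F\ne\emptyset$. Then the values of* (P) *and* (D) *satisfy $v_{\rm P}=v_{\rm D}$, and $p$ is lsc at $0$.*

**Proof.** By (1), the second assertion follows from the first. Suppose that $v_{\rm D}<v_{\rm P}$. After translating $x$ and adding a constant to $f_0$, we have

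$$0\in F,\qquad v_{\rm D}<0<v_{\rm P}.$$

We will obtain a contradiction by finding a feasible point with negative cost. We start from a standard fact that does not involve separability. Its proof is recalled in Sec. 3.

**Lemma 1** *For each real $c>v_{\rm D}$, there is a sequence $x^k\in X$ with $\limsup f_0(x^k)\le c$ and $\limsup f_i(x^k)\le0$ for $i=1,\dots,m$.*

*Step 1: Choice of a sequence.* Call a sequence $x^k\in X$ *admissible* if

$$\limsup f_0(x^k)<0,\qquad \limsup f_i(x^k)\le0,\quad i=1,\dots,m.$$

Call an index $i$ *active* for the sequence if $\limsup f_i(x^k)=0$. Admissible sequences exist by Lemma 1. Choose one with the fewest active indices, and let $I$ be the set of these indices. We write $i\notin I$ for $i\in\{0,1,\dots,m\}\setminus I$, which includes $i=0$.

A modification of the sequence within $X$ that increases no $\limsup f_i(x^k)$ preserves admissibility and, by minimality, preserves $I$. We make two such modifications. First, we pass to a subsequence along which each coordinate $x_j^k$ has a limit $b_j\in[-\infty,\infty]$. Second, for each $j$ with $b_j=0$, we replace $x_j^k$ by $0$. This is allowed because $X$ is a product of intervals containing $0$, and because $f_{ij}(0)\le\liminf f_{ij}(x_j^k)$ for such $j$ by lower semicontinuity.

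Changing the signs of some variables, we may assume that $b_j\ge0$ for all $j$. Put

$$\ell_i=\limsup f_i(x^k),\qquad J=\{j\mid b_j>0\},$$

$$B=\{x\mid 0<x_j<b_j\ \ \forall j\in J,\quad x_j=0\ \ \forall j\notin J\}.$$

Thus $\ell_i=0$ for $i\in I$, and $-\infty\le\ell_i<0$ for $i\notin I$.

For $j\in J$, the interval $\operatorname{dom}f_{ij}$ contains $0$ and every $x_j^k$, so it contains $[0,b_j)$. Hence $B\subseteq X$. Each $f_i$ is continuous relative to $B$, since a finite convex function on an open interval is continuous. Finally, suppose that $z_j^k\to b_j$ for $j\in J$ and $z_j^k=0$ for $j\notin J$. Then, for any fixed $z\in B\cup\{0\}$ and $\theta\in(0,1)$, taking limits in each coordinate shows that

$$\theta z^k+(1-\theta)z\in B\quad\text{for all large }k. \tag{2}$$

*Step 2: The active constraint functions are linear on $B$.* Choose $\theta\in(0,1)$ so close to $1$ that $\theta\ell_i+(1-\theta)f_i(0)<0$ for all $i\notin I$. By convexity,

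$$\limsup f_i(\theta x^k)\le\theta\ell_i+(1-\theta)f_i(0),\qquad i=0,1,\dots,m.$$

The right side is negative for $i\notin I$. It is nonpositive for $i\in I$, since $0\in F$. So $\theta x^k$ is admissible, and its active indices lie in $I$. It follows that

$$f_i(\theta x^k)\to0\qquad\forall i\in I, \tag{3}$$

since otherwise some subsequence of $\theta x^k$ would have fewer than $|I|$ active indices.

Fix $i\in I$. By convexity, the numbers

$$\Delta_{ij}^k=\theta f_{ij}(x_j^k)+(1-\theta)f_{ij}(0)-f_{ij}(\theta x_j^k)$$

are nonnegative. Summing over $j$ and using (3) and $\ell_i=0$, we get

$$0\le\limsup\sum_{j=1}^n\Delta_{ij}^k=(1-\theta)f_i(0)\le0.$$

Hence $f_i(0)=0$, and $\Delta_{ij}^k\to0$ for every $j$. We now use a fact about functions of one variable, proved in Sec. 4.

**Lemma 2** *Let $\phi$ be finite and convex on an interval $T$ containing $0$. Let $\theta\in(0,1)$, and put $\Delta(t)=\theta\phi(t)+(1-\theta)\phi(0)-\phi(\theta t)$. If $t^k\in T$, $t^k\to b\in(0,\infty]$ and $\Delta(t^k)\to0$, then $\phi$ is affine on $[0,b)$.*

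Thus $f_{ij}$ is affine on $[0,b_j)$ for all $i\in I$ and $j\in J$. Since $f_i(0)=0$, there are vectors $a_i\in\mathbb R^n$ such that

$$f_i(x)=a_i^Tx\qquad\forall x\in B,\ \forall i\in I. \tag{4}$$

By (2), $\theta x^k\in B$ for large $k$. So (3) and (4) give $a_i^Tx^k\to0$ for all $i\in I$.

*Step 3: Projection.* Let $z^k$ be the orthogonal projection of $x^k$ onto the subspace

$$S=\{x\mid a_i^Tx=0\ \ \forall i\in I,\quad x_j=0\ \ \forall j\notin J\}.$$

The linear forms defining $S$ tend to zero along $x^k$, and their coefficient vectors span $S^\perp$. Therefore $z^k-x^k\to0$, and (2) applies to $z^k$. In particular, $z^k/2\in B\cap S$ for large $k$, so $B\cap S\ne\emptyset$.

Fix $z\in B\cap S$, and choose $\alpha\in(0,1)$ so close to $1$ that $\alpha\ell_i+(1-\alpha)f_i(z)<0$ for all $i\notin I$. Let

$$y^k=\alpha z^k+(1-\alpha)z=\alpha x^k+(1-\alpha)w^k,\qquad\text{where}\quad w^k=z+\frac{\alpha}{1-\alpha}(z^k-x^k).$$

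By (2), $y^k\in B\cap S$ for large $k$. For such $k$, (4) gives

$$f_i(y^k)=0\qquad\forall i\in I.$$

Also, $w^k\to z$ and $w_j^k=0$ for $j\notin J$. Hence $w^k\in B$ for large $k$, and $f_i(w^k)\to f_i(z)$ for every $i$. Convexity now gives

$$\limsup f_i(y^k)\le\alpha\ell_i+(1-\alpha)f_i(z)<0\qquad\forall i\notin I.$$

Thus $y^k\in F$ and $f_0(y^k)<0$ for large $k$, contradicting $v_{\rm P}>0$. ∎

**Note 1:** Several ingredients have precedents. Treating separately the constraints that cannot be satisfied strictly is a classical device; see, e.g., [16]. Tseng uses it for the constraints that vanish on all of $F$. He shows that their summands are affine on the coordinate projections of $F$ by examining the convexity inequality term by term [15, (6)–(8)]. Step 2 is an asymptotic version of that observation. In Step 3, projecting onto a subspace and absorbing the error into a relative interior point follows the proof of [15, Thm. 2] on weakly analytic functions, whose last part refines [1, Lemma 5.4.3 and Thm. 5.4.2].

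**Note 2:** The simplification comes from defining both $I$ and $B$ by an extremal sequence instead of by $F$. In [15], Lemma 2 is needed to show that the sequence approaches a box on which the relevant constraint functions are affine. Here the sequence generates the box. Lemma 1 of [15], with its hierarchy of recession directions, is needed to place the finite coordinate limits in the domains. Here no function is evaluated at a nonzero limit $b_j$. Finally, $B$ is relatively open, so only linear equations have to be restored. This is why a projection can replace Hoffman's bound.

**Note 3:** Suppose that A2 fails and that the Lagrangian $L=f_0+\sum_i\mu_if_i$ is minimized over $\mathbb R^n$. With the convention $0\cdot\infty=\infty$, the infimum is $q(\mu)$, and Thm. 1 applies as it stands.

With the convention $0\cdot\infty=0$, the same is true under A1 and the following weakening of A2:

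$$\operatorname{dom}f_0\subseteq\operatorname{cl}(\operatorname{dom}f_i),\qquad i=1,\dots,m. \tag{5}$$

Indeed, let $x\in\operatorname{dom}f_0$, $\bar x\in F$ and $t\in(0,1)$. Each domain is a product of intervals, so (5) gives $(1-t)x+t\bar x\in X$. Hence $q(\mu)\le(1-t)L(x)+tL(\bar x)$, and letting $t\downarrow0$ gives $q(\mu)\le L(x)$. Thus $\inf_{\mathbb R^n}L=q(\mu)$.

Under this second convention, (5) cannot simply be deleted. The program $\inf\{x_1\mid-\ln x_1+x_2\le0\}$ from [15, Note 2] has $v_{\rm P}=0$, while $\inf_{\mathbb R^2}L=-\infty$ for every $\mu\ge0$.

## 3 Proof of Lemma 1

This is the usual separation argument; compare [5, Sec. 4.3]. The set

$$U=\operatorname{cl}\{(u_0,\dots,u_m)\mid\text{some }x\in X\text{ satisfies }f_i(x)\le u_i,\ i=0,1,\dots,m\}$$

is nonempty, closed and convex. It suffices to show that $(c,0,\dots,0)\in U$. If this fails, strict separation gives $\lambda\in\mathbb R^{m+1}$ with

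$$\lambda^Tu>\lambda_0c\qquad\forall u\in U.$$

Since $U$ is stable under increasing any coordinate, $\lambda\ge0$. Taking $u=(f_0(\bar x),0,\dots,0)$ with $\bar x\in F$ shows that $\lambda_0\ne0$, so we may assume $\lambda_0=1$. Taking $u=(f_0(x),\dots,f_m(x))$ for each $x\in X$ then gives $q(\lambda_1,\dots,\lambda_m)\ge c>v_{\rm D}$, a contradiction. ∎

## 4 Proof of Lemma 2

Fix $s\in(0,b)$, and let $t\in T$ with $t>s$. The slope of a chord of a convex function is nondecreasing in each endpoint. Hence

$$\frac{\phi(\theta t)-\phi(\theta s)}{\theta t-\theta s}\le\frac{\phi(t)-\phi(s)}{t-s},$$

which rearranges to $\Delta(s)\le\Delta(t)$. Thus $0\le\Delta(s)\le\Delta(t^k)$ for large $k$, and so $\Delta(s)=0$.

This says that $\phi$ meets its chord over $[0,s]$ at the interior point $\theta s$. By convexity, $\phi$ coincides with that chord on all of $[0,s]$. Since $s\in(0,b)$ was arbitrary, $\phi$ is affine on $[0,b)$. ∎
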